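# Learning wide Boltzmann machines: sample thresholds and the Shannon bound for Hebbian couplings of every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many examples are needed to recover the weights of a restricted Boltzmann machine (RBM) with $N$ visible spins and polynomially many hidden units, $P=\alpha N$ with $\alpha\to\infty$. The weights are uniformly random and Boolean, and the temperature is any fixed multiple of the critical one. Recovery means overlap tending to one, and computation is unrestricted.

For Ising hidden units and $P=N^{a+o(1)}$, $a>1$, the threshold is the minimum over even $k$ of $N\alpha^{k/2}4^{NP/\binom Nk}$, up to a factor $N^{o(1)}$. For Gaussian hidden units it is $N\,16^{(1+o(1))\alpha}$ until $\alpha\sim\frac14\log_2N$, after which no number of examples suffices. Below these thresholds every estimator has vanishing overlap.

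Both results rest on a theorem about Hebb's rule of any order $k\ge2$. If the couplings are read to $L\to\infty$ binary digits, they determine the patterns up to the counting bound $NP\sim\binom NkL$, and no further.

## I. Introduction: the inverse problem in a nutshell

An RBM is a bipartite spin system of which only one layer is observed. When its hidden units are Gaussian, integrating them out leaves a Hopfield network whose patterns are the weights of the machine [2]. Agliari, Barra and Tirozzi [1] use this duality to treat learning and retrieval as parts of one process. They regard random Boolean or Gaussian weights as the outcome of training, and study the resulting free energy. The thermodynamic limit of that free energy has since been established and identified [3–5]. Here we address the learning side: does the visible layer carry the weights, and how many examples does it take to read them?

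Teacher–student thresholds have been computed by replicas for far fewer hidden units than visible ones [6]. Rigorous results cover training with finitely many hidden units [7] and ferromagnetic machines of bounded degree [8]. Wide machines are known to have the expected dimension [9], but this gives no bound on the number of examples.

Inverting Hebb's rule is itself difficult. For pairwise couplings, an efficient algorithm handles up to about $\sqrt{2N}$ Boolean patterns [10]. For noisy pairwise couplings and $P\propto N$, a transition to recovery is predicted in [11]. For couplings of order $k\ge3$, generic complex patterns are identifiable up to about $N^{k-1}/k!$ [12]. That theorem does not apply to Boolean patterns or to finite precision.

We prove that Hebb's rule of every order attains the counting bound, and apply this to the two kinds of hidden unit discussed in [1]. In both cases the weights are random and Boolean, $\alpha=P/N\to\infty$, and $\beta=\tau/\sqrt\alpha$ for any fixed $\tau>0$.

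- *RBMs with Ising hidden units.* Let $P=N^{a+o(1)}$. Up to factors $N^{o(1)}$, the number of examples needed is $P^2/N$ for $1<a<3$, then $P^3/N^2$ for $3<a<5$, and so on. The exponent jumps at $a=3,5,\dots$, and we determine the shape of each jump.

- *RBMs with Gaussian hidden units.* The number of examples needed is $N\,16^{(1+o(1))\alpha}$. Recovery becomes impossible beyond $P\sim\frac14N\log_2N$.

These are statements about information. The estimator is a sample from the posterior, and it recovers all but a vanishing fraction of the weights.

*Summary of the paper.* Section II explains the mechanism informally. Section III states the theorem on Hebbian couplings, Section IV derives the sample thresholds, and Section V concludes. The long proofs are in the Appendices.

## II. A quick overview on hidden units and Hebbian couplings

This section is heuristic and is not used in the proofs.

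Summing over the hidden layer gives each visible configuration a log-weight
$$\sum_S c_{|S|}J_S\prod_{i\in S}\sigma_i,\qquad J_S=\sum_{\mu=1}^P\prod_{i\in S}\xi_i^\mu .$$
Here $c_k\approx\kappa_k(\beta/N)^{k/2}$, where $\kappa_k$ is the $k$-th cumulant of a hidden unit. Gaussian units thus produce only pairwise Hebbian couplings, while Ising units produce all even orders.

From $M$ examples one expects to measure $c_kJ_S$ with error $M^{-1/2}$. Low orders are measured accurately, but they have few couplings. High orders have many couplings, but these are faint. The patterns contain $NP$ bits, so learning should occur when some order first delivers that many bits.

The difficulty is to show that the digits of different couplings are not redundant. For Gaussian patterns and $k=2$ the analogous count fails, because rotating the patterns leaves $J$ unchanged. For Boolean patterns we exclude redundancy by adding neurons and patterns together along the critical curve, and controlling each step with a sumset inequality for entropy.

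## III. Hebbian couplings of arbitrary order

### A. Preliminary definitions

Throughout, $N\to\infty$, $N\le P\le N^{O(1)}$, and $\xi$ is uniform on $\{\pm1\}^{N\times P}$. Its columns $\xi^\mu$ are the patterns. The order $k\ge2$ and the number $\epsilon\in(0,1)$ are fixed. Entropy $H$, mutual information $I$ and $\log$ are in base two. We write $x_S=\prod_{i\in S}x_i$.

**Definition 1.** The couplings of order $k$ are $J_S(\xi)=\sum_\mu\xi^\mu_S$, for $|S|=k$. We collect them in $J^{(k)}$. The load per coupling is
$$\ell_k=NP\Big/\binom Nk .$$

**Definition 2.** A *precision* is a number $0<L\le\frac12\log P$. Its mesh is $\Delta=2^{-L}\sqrt P\ge1$, and $[v]=\lfloor v/\Delta\rfloor$ coordinatewise.

Since $J_S$ has variance $P$, the number $[J_S]$ retains about $L$ digits. At $L=\frac12\log P$ it equals $J_S$.

**Definition 3.** The overlap of two sign matrices is the mean Mattis magnetization after the best relabelling,
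$$m(\xi,\xi')=\max_{\pi\in S_P}\frac1{NP}\sum_\mu|\xi^\mu\cdot\xi'^{\pi(\mu)}| .$$
An observation $\mathcal D$ *reveals* the patterns if $\mathbb E\,m(\xi,\xi')\to1$ when $\xi'$ is drawn from the posterior given $\mathcal D$. It *hides* them if $\mathbb E\,m(\xi,\hat\xi)\to0$ for every estimator $\hat\xi(\mathcal D)$.

### B. Main results

**Theorem 1.** *Let the precision $L$ tend to infinity, arbitrarily slowly.*

*(i) If $P\asymp N^{k-1}L$, then*
$$H([J^{(k)}])=(1+o(1))\min\Big\{NP,\binom NkL\Big\}.$$

*(ii) Suppose $L\ge(1+\epsilon)\ell_k$. Let $\xi'$ be uniform and arbitrarily coupled to $\xi$. If the expected fraction of $k$-sets with $|J_S(\xi)-J_S(\xi')|>\Delta$ tends to zero, then $\mathbb E\,m(\xi,\xi')\to1$. In particular, $[J^{(k)}]$ reveals the patterns.*

*(iii) Suppose $L\le(1-\epsilon)\ell_k$. Then every observation $\mathcal D$ with $I(\xi;\mathcal D\mid[J^{(k)}])=o(NP)$ hides the patterns.*

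The proof occupies Appendices A–C. Taking $L=\frac12\log P$, and using that $P/\log P$ is increasing, gives the capacity of the exact couplings.

**Corollary 1.** *Let*
$$P_k=\frac{k-1}{2\,k!}\,N^{k-1}\log N .$$
*Then $J^{(k)}$ reveals the patterns if $P\le(1-\epsilon)P_k$, and hides them if $P\ge(1+\epsilon)P_k$.*

## IV. Restricted Boltzmann machines with Boolean patterns

### A. Preliminary definitions

**Definition 4.** The machine has visible spins $\sigma\in\{\pm1\}^N$ and Boltzmann factor $\exp\big(\sqrt{\beta/N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu\big)$. A priori, the hidden units $z_\mu$ are independent uniform signs or independent standard Gaussians. The visible law is
$$\nu_\xi(\sigma)\propto e^{U_\xi(\sigma)},\qquad U_\xi(\sigma)=\sum_\mu\phi\big(\sqrt{\beta/N}\;\xi^\mu\cdot\sigma\big),$$
with $\phi(u)=\ln\cosh u$ or $\phi(u)=u^2/2$, respectively. The training set $\mathcal D$ consists of $M$ independent samples from $\nu_\xi$.

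We assume from now on that
$$\alpha=P/N\to\infty,\qquad\beta=\tau/\sqrt\alpha,\qquad\tau>0\text{ fixed}.$$
The ergodicity line $\beta_c=1/(1+\sqrt\alpha)$ of [1] corresponds to $\tau=1$, so both sides of it are covered. We put $\kappa_k=\phi^{(k)}(0)$. For Ising units, $\kappa_k\neq0$ for every even $k\ge2$.

### B. Preliminary results

Two estimates convert examples into digits of the couplings. They are proved in Appendices D and E.

**Proposition 1.** *Let $\xi'$ be drawn from the posterior given $\mathcal D$. With probability tending to one, the following holds for all but a vanishing fraction of the $k$-sets $S$.*

*For Ising hidden units, $k$ even, $P\le N^k$ and any fixed $\delta>0$,*
$$\frac{(J_S(\xi)-J_S(\xi'))^2}{P}\le N^\delta\Big(\frac{N\alpha^{k/2}}M+\frac1\alpha\Big).$$
*For Gaussian hidden units and $k=2$, the left side is at most $N\alpha^2/M$.*

**Proposition 2.** *Let $k$ be even, with $k=2$ or $P\ge N^3$. At any precision $L$,*
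$$I(\xi;\mathcal D\mid[J^{(k)}])\le C\big(N^k+MP\beta^k4^{-L}+MP\beta^{k+2}\big).$$
*For Gaussian hidden units the last term is absent.*

### C. Main results

**Theorem 2 (Ising hidden units).** *Let $P=N^{a+o(1)}$ with $a>1$, and set*
$$M_k=N\alpha^{k/2}4^{\ell_k},\qquad M^*=\min\{M_k:\ k\text{ even},\ 2\le k\le a+3\}.$$
*The training set reveals the patterns if $M\ge N^\epsilon M^*$. It hides them if $M\le N^{-\epsilon}M^*$.*

**Proof.** We may assume $\epsilon<a-1$. The even integer $k\in(a+1,a+3]$ has $\ell_k=o(1)$, so $M^*\le N^{O(1)}$.

Suppose $M\ge N^\epsilon M^*$, and let $k$ attain the minimum. Then $\ell_k=O(\log N)$, so $P\le N^k$ and $\ell_{k+2}=o(1)$. If $4^{\ell_k}>\alpha N^{-\epsilon/3}$, replace $k$ by $k+2$; this multiplies $M_k$ by at most $2N^{\epsilon/3}$. In either case,
$$M\ge N^{\epsilon/2}M_k,\qquad4^{\ell_k}\le\alpha N^{-\epsilon/3}.$$
Put $L=\ell_k+\frac\epsilon8\log N$. Then $4^L\le P$, and $L\ge(1+c)\ell_k$ for some constant $c>0$. Proposition 1 with small $\delta$ verifies the hypothesis of Theorem 1(ii).

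Now suppose $M\le N^{-\epsilon}M^*$. Let $k+2$ be the smallest positive even integer with $4^{\ell_{k+2}}<N^{\epsilon/2}$. Then $2\le k\le a+1$ and $\ell_k\to\infty$. Hence $N^k=o(NP)$, and either $k=2$ or $P\ge N^3$. Comparing $M$ with $M_k$ and $M_{k+2}$ gives
$$M\le N^{1-\epsilon/2}\alpha^{k/2}\min\{4^{\ell_k},\alpha\}.$$
Define $L$ by $4^L=N^{-\epsilon/4}\min\{4^{\ell_k},\alpha\}$. Then $L\asymp\log N$ and $L\le(1-c)\ell_k$. All three terms in Proposition 2 are $o(NP)$, so Theorem 1(iii) applies. ∎

**Theorem 3 (Gaussian hidden units).** *The training set reveals the patterns if $\alpha\le\frac{1-\epsilon}4\log N$ and $M\ge N\,16^{(1+\epsilon)\alpha}$. It hides them if $M\le N\,16^{(1-\epsilon)\alpha}$. It also hides them, for every $M$, if $\alpha\ge\frac{1+\epsilon}4\log N$.*

**Proof.** Here $k=2$ and $\ell_2\sim2\alpha$. The first claim follows from Proposition 1 and Theorem 1(ii) with $L=(2+\epsilon)\alpha$.

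For the second, take $L=\min\{(2-\epsilon)\alpha,\frac12\log P\}$. If $L=\frac12\log P$, then $I(\xi;\mathcal D\mid[J^{(2)}])=0$, because $\nu_\xi$ depends only on $J^{(2)}$. Otherwise Proposition 2 bounds this information by $O(N^2)=o(NP)$. In both cases Theorem 1(iii) applies. The last claim follows from Corollary 1. ∎

**Remark.** If $a$ is not an odd integer, then $M^*=N^{1+(a-1)k/2+o(1)}$, where $k$ is the least even integer above $a+1$. Theorem 2 also resolves the jumps. For instance, $P=cN^3\log N$ gives
$$M^*=N^{5+\min\{48c,\,2\}+o(1)} .$$

## V. Conclusions

For a wide RBM with random Boolean weights, the sample threshold is set by the interaction order that can most cheaply supply $NP$ bits. Theorem 1 shows that, to leading order, no digit of any order is wasted.

Gaussian and Ising hidden units have the same leading pairwise couplings, yet they differ sharply in learning. Gaussian units lose the patterns at a width of order $N\log N$. Ising units retain them at every polynomial width, at a polynomial cost in examples. We have not treated efficient algorithms, recovery with no errors at all, or the exact threshold at fixed $\alpha$.

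## Appendix A. Anti-concentration

In Appendices A and B we put $Q=N^{k-1}L$ and assume only that $L\to\infty$, $\Delta\ge1$ and $\Delta\asymp2^{-L}\sqrt Q$. The constant $A\ge1$ is arbitrary.

Let $Z$ be a uniform sign matrix with at most $AN$ rows and $p\le AQ$ columns. Given a family $\mathcal E$ of $(k-1)$-sets of rows, call $\Phi=(Z^\mu_S)_{S\in\mathcal E,\,\mu\le p}$ a *product matrix*. Put $\Lambda=|\mathcal E|L$. Then $\Lambda=O(Q)$ and $|\mathcal E|=o(Q)$. Error terms are uniform in $\mathcal E$ and $p$.

**Lemma 1.** *Fix $\theta,C_0>0$. The sum of a given set of at least $\theta Q$ columns of $\Phi$ lies in any given cube of side $C_0\Delta$ with probability at most $2^{-\Lambda+o(Q)}$.*

**Proof.** Write $e(t)=e^{2\pi it}$, and let $\|t\|$ be the distance to $\mathbb Z$. For a uniform sign vector $x$, put $\chi(\lambda)=\mathbb E_x\,e(\sum_{S\in\mathcal E}\lambda_Sx_S)$. Let the $\lambda_S$ be independent $\mathcal N(0,\Delta^{-2})$. Since $\mathbb E_\lambda e(\lambda\cdot v)=e^{-2\pi^2|v|^2/\Delta^2}$, the probability in question is at most
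$$2^{O(|\mathcal E|)}\,\mathbb E_\lambda|\chi(\lambda)|^{\theta Q}.$$
Choose a constant $c_0>0$ with $c_0^{\theta Q}\le2^{-\Lambda}$. It remains to bound $\mathbb P(|\chi(\lambda)|\ge c_0)$.

Put $d=k-1$ and fix $\delta>0$. We claim that there are constants $C$ and $q\in\mathbb N$ such that $|\chi(\lambda)|\ge c_0$ implies
$$\|q\lambda_S\|\le CN^{-d/2}\quad\text{for all but }O(\delta N^d)\text{ sets }S.\tag{1}$$
For each $S$ this inequality has probability $O(\Delta N^{-d/2})=2^{-L+o(L)}$. A union bound over the exceptional family then gives $2^{-\Lambda+O(\delta Q)+o(Q)}$, which proves the lemma.

To prove (1), split the variables into blocks of size $b=\lceil\delta N\rceil$, adding dummy variables if needed. All but $O(\delta N^d)$ sets meet $d$ different blocks. Fix $d$ blocks, and let $T$ be the $d$-linear form with coefficients $2^d\lambda_S$ on the sets meeting all of them. Weyl differencing, that is, Cauchy–Schwarz once in each block, gives
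$$\mathbb E\,e(T(y_1,\dots,y_d))\ge c_0^{2^d}.$$
Here all coordinates are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$.

For a multilinear form, write $T(y)=\sum_iy_{1,i}T_i(y')$. Then
$$0\le\mathbb E_{y_1}e(T(y))=\prod_i\cos^2(\pi T_i(y'))\le\exp\Big(-\sum_i\|T_i(y')\|^2\Big).\tag{2}$$
So $\sum_i\|T_i(y')\|^2\le C$ with probability at least $c$. By Markov's inequality, all but $\delta b$ indices $i$ satisfy $\mathbb P(\|T_i(y')\|\le Cb^{-1/2})\ge c$.

We now iterate. Suppose a multilinear form $T$ satisfies $\mathbb P(\|T(y)\|\le\eta)\ge c$, where $\eta=Cb^{-s/2}$ and $s\ge1$. Let $h=\lfloor1/(8\eta)\rfloor$. Then $\mathbb E|h^{-1}\sum_{j=1}^he(jT(y))|^2\ge c/2$. Expand the square and use (2); the diagonal terms are negligible. For uniform $j\in\{1,\dots,h\}$ we get $\sum_i\|jT_i(y')\|^2\le C$ with probability at least $c$.

Thus, for all but $\delta b$ indices $i$, the following has probability at least $c$ over $y'$: the number $t=T_i(y')$ satisfies $\|jt\|\le\eta':=Cb^{-1/2}$ for at least $ch$ values $j\le h$.

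We use Vinogradov's argument (cf. [13, Lemma 3.2]). Two such values differ by some $q'\le2/c$, so $\vartheta=\|q't\|\le2\eta'$. If $\vartheta>0$, each residue class modulo $q'$ contains at most $(h\vartheta+2)\,4\eta'/\vartheta$ such values. Since $\eta'\to0$, this forces $\vartheta\le C\eta'/h$. With $q=\lceil2/c\rceil!$ we obtain
$$\mathbb P\big(\|qT_i(y')\|\le Cb^{-(s+1)/2}\big)\ge c .$$
After $d$ steps in all, the forms are single coefficients, and (1) follows. ∎

**Lemma 2.** *Fix a finite set $\mathcal A\subset\mathbb Z$. Let $\mathcal F$ be the size of the largest fibre of $v\mapsto[\Phi v]$ on $\mathcal A^p$. Then*
$$\mathbb E\log\mathcal F\le(p\log|\mathcal A|-\Lambda)_++o(Q).$$
*In particular, $H([\Phi v]\mid Z)\ge\min\{p\log|\mathcal A|,\Lambda\}-o(Q)$ for $v$ uniform and independent of $Z$.*

**Proof.** Fix $l\in\mathbb N$ and $\theta>0$. Call $(v_0,\dots,v_l)$ *generic* if each $v_j$, $j\ge1$, differs in more than $\theta Q$ places from every vector obtained by applying one map $\mathcal A^j\to\mathcal A$ coordinatewise to $v_0,\dots,v_{j-1}$. Given the earlier vectors, this excludes at most $2^{\rho Q}$ choices of $v_j$ for large $N$, where $\rho\to0$ as $\theta\to0$.

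Give column $\mu$ the type $(v_{j\mu}-v_{0\mu})_{1\le j\le l}$. For a generic tuple, the types occurring at least $\theta Q/|\mathcal A|^{l+1}$ times span $\mathbb R^l$. Otherwise a linear relation would express some $v_j$ through the earlier vectors outside at most $\theta Q$ columns.

Choose $l$ linearly independent such types, and condition on all other columns. If all the $[\Phi v_j]$ coincide, each of the $l$ independent column sums belonging to these types lies in a prescribed cube of side $O(\Delta)$. By Lemma 1 this has probability at most $2^{-l\Lambda+o(Q)}$.

A fibre of size $\mathcal F\ge2^{\rho Q+1}$ contains at least $2^{-l}\mathcal F^{l+1}$ generic tuples. Hence
$$\mathbb E\mathcal F^{l+1}\le2^{(l+1)(\rho Q+1)}+|\mathcal A|^{(l+1)p}\,2^{-l\Lambda+o(Q)} .$$
Apply Jensen's inequality, then let $\theta\to0$ and $l\to\infty$. ∎

## Appendix B. Proof of Theorem 1(i) and (iii)

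For a finitely supported random variable $\Gamma$ in an abelian group, let $\operatorname{db}(\Gamma)=H(\Gamma+\tilde\Gamma)-H(\Gamma)$, where $\tilde\Gamma$ is an independent copy. Conditional versions are averages over the conditioning. Part (a) below is the entropic Balog–Szemerédi–Gowers lemma of Tao [14], in the form of [15]; we recall its proof.

**Lemma 3.** *(a) If $\Sigma=\Gamma+\Gamma'$, then*
$$\operatorname{db}(\Gamma\mid\Sigma)\le3I(\Gamma;\Gamma')+2H(\Sigma)-H(\Gamma)-H(\Gamma').$$

*(b) Let $W_0,\dots,W_{d-1}$ have the same law, with arbitrary dependence, and let $W_0=\Gamma+V$. Then*
$$dH(W_0)\ge H\Big(\sum_i2^iW_i\Big)+(d-1)H(\Gamma)-dI(\Gamma;V)-2^{d+2}\operatorname{db}(\Gamma).$$

**Proof.** (a) Take copies $(\Gamma_1,\Gamma_1')$ and $(\Gamma_2,\Gamma_2')$ that are independent given $\Sigma$. Put $E=\Gamma_1-\Gamma_2'=\Gamma_2-\Gamma_1'$. By submodularity,
$$H(E)+H(E,\Gamma_1,\Gamma_1')\le H(E,\Gamma_1)+H(E,\Gamma_1')\le2H(\Gamma)+2H(\Gamma').$$
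The second term on the left equals $2H(\Gamma,\Gamma')-H(\Sigma)$. Since $\Gamma_1+\Gamma_2=E+\Sigma$, we get
$$H(\Gamma_1+\Gamma_2\mid\Sigma)\le H(E)\le2I(\Gamma;\Gamma')+H(\Sigma).$$
Subtract $H(\Gamma\mid\Sigma)=H(\Gamma,\Gamma')-H(\Sigma)$.

(b) Let $\tilde\Gamma,\tilde\Gamma_i$ be copies of $\Gamma$, independent of each other and of everything else. Put $\delta=\operatorname{db}(\Gamma)$ and
$$\psi(E)=I(E;E+\tilde\Gamma)=H(E+\tilde\Gamma)-H(\Gamma).$$
For any variables $E_i$ and integers $a_i$, data processing and independence of the noises give
$$H\Big(\sum_ia_i(E_i+\tilde\Gamma_i)\Big)-H\Big(\sum_ia_i\tilde\Gamma_i\Big)\le I\big((E_i)_i;(E_i+\tilde\Gamma_i)_i\big)\le\sum_i\psi(E_i).\tag{3}$$
With two terms, this yields $\psi(E+E')\le\psi(E)+\psi(E')+\delta$.

The variable $\sum_{1\le i<d}2^i\tilde\Gamma_i$ is a sum of fewer than $2^d$ terms, each with $\psi=\delta$. Therefore $H(\sum_{0\le i<d}2^i\tilde\Gamma_i)\le H(\Gamma)+2^{d+1}\delta$. Using (3) again,
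$$d\,\psi(W_0)\ge H\Big(\sum_i2^iW_i\Big)-H(\Gamma)-2^{d+1}\delta .$$
On the other hand, $H(W_0)=I(V;W_0)+H(\Gamma\mid V)$, and
$$I(V;W_0)\ge H(W_0+\tilde\Gamma)-H(\Gamma+\tilde\Gamma\mid V)\ge\psi(W_0)-\delta .$$
Combining these estimates proves (b). ∎

We prove Theorem 1(i) by induction on the number $d\le k$ of unknown tensor factors. Let $X,Y_1,\dots,Y_{k-d}$ be independent uniform sign matrices with $p$ columns and $n,r_1,\dots,r_{k-d}$ rows. Write $Y=(Y_1,\dots,Y_{k-d})$ and $r=\prod_jr_j$.

Let $T$ have entries $\sum_\mu X_S^\mu Y^\mu_{\mathbf j}$, where $|S|=d$ and $Y_{\mathbf j}^\mu$ is a product of one entry from column $\mu$ of each $Y_j$. Put
$$\mathcal G=([T],Y),\qquad R(n,p)=H(X\mid\mathcal G).$$

**Claim $(\mathrm S_d)$.** *For every $A$, uniformly over $n,r_j\le AN$ and $p\le AQ$,*
$$R(n,p)\le\Big(np-r\binom ndL\Big)_++o(NQ).$$

Claim $(\mathrm S_1)$ is Lemma 2 applied to each row of $X$. Claim $(\mathrm S_k)$ gives the lower bound in Theorem 1(i). The upper bound follows from $H(\xi)=NP$ and $H([J_S])\le L+O(1)$.

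Assume $(\mathrm S_{d-1})$ and fix a small $\eta>0$. Below, $C$ depends only on $A$ and $k$, while $O(\cdot)$, $o(\cdot)$ and $\asymp$ may depend on $\eta$. We may assume all $r_j\ge\eta N$, since otherwise the claim holds with error $C\eta NQ$.

The vector $[v+v']-[v]-[v']$ has entries in $\{0,1\}$. So moving brackets through a bounded sum costs $O(1)$ bits per coordinate. We use this repeatedly. The proof has five stages; in the first four, $n\ge\eta N$ and $p\ge\eta Q$.

*i. Adding a neuron.* A new row $z$ of $X$ adds the entries $W=\Phi z$ to $T$. Here $\Phi=(X^\mu_SY^\mu_{\mathbf j})$, with $|S|=d-1$, is a product matrix. By the chain rule,
$$R(n+1,p)=R(n,p)+p-H([W]\mid\mathcal G).\tag{4}$$
Put $\Lambda_n=r\binom n{d-1}L$ and $p_n=\Lambda_n/d$.

*ii. Finding a sum with small doubling.* Let $h=\lceil1/\eta\rceil$. Split the columns into $2^h$ blocks of size $\lfloor2^{-h}\eta Q\rfloor$ and a remainder. A *probe* is the list of the vectors $[\sum_{\mu\in B}z_\mu\Phi^\mu]$ over these $2^h+1$ parts $B$, for a fresh uniform sign vector $z$. Its entropy is $O(Q)$.

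We use pinning (cf. [16]). For successive probes $\Xi_1,\Xi_2,\dots$, the numbers $H(\Xi_{l+1}\mid\mathcal G,\Xi_1,\dots,\Xi_l)$ decrease. Their decrements are the conditional mutual informations of two further probes. Hence, for some $l=O(1)$, two further probes have mutual information at most $\eta Q$ given $\mathcal G'=(\mathcal G,\Xi_1,\dots,\Xi_l)$.

Let $u_j$ be the entropy, given $\mathcal G'$, of the sum of $2^j$ block components of a new probe. By symmetry it does not depend on which blocks are used. Since $0\le u_j\le CQ$, some $j<h$ satisfies $u_{j+1}-u_j\le C\eta Q$.

Let $\Gamma$ and $\Gamma'$ be the sums over two disjoint groups of $2^j$ blocks, and put $\Sigma=\Gamma+\Gamma'$. They use disjoint sets of signs, so they may be viewed as coming from different probes. Thus $I(\Gamma;\Gamma'\mid\mathcal G')\le\eta Q$. Lemma 3(a) and the chain rule give
$$\operatorname{db}(\Gamma\mid\mathcal G',\Sigma)\le C\eta Q,\qquad H(\Gamma\mid\mathcal G',\Sigma)\ge u_j-C\eta Q .$$
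From now on $B$ is the set of columns used by $\Gamma$, and $t=|B|$. Note that $t\le\eta Q$ and $t\asymp Q$.

*iii. Dilation.* Take $d$ further probes. For $0\le i<d$, let $V_i$ be the sum of the components of the $i$-th one outside $B$, and put $W_i=\Gamma+V_i$. Then
$$I(\Gamma;V_0\mid\mathcal G',\Sigma)\le I(\Gamma,\Gamma';V_0\mid\mathcal G')\le\eta Q .$$
For independent signs $z_i$, the sum $\sum_{i<d}2^iz_i$ is uniform on $2^d$ integers. Conditioning further on $X,Y,\Gamma$ and using Lemma 2 therefore gives
$$H\Big(\sum_i2^iW_i\;\Big|\;\mathcal G',\Sigma\Big)\ge\min\{d(p-t),\Lambda_n\}-o(Q).$$
Apply Lemma 3(b) conditionally on $(\mathcal G',\Sigma)$. Up to rounding, $(W_0,\mathcal G)$ has the law of $([W],\mathcal G)$. Hence
$$H([W]\mid\mathcal G)\ge\min\{p,p_n\}+\frac{d-1}d\,u_j-C\eta Q.\tag{5}$$

*iv. Using the induction hypothesis.* Let $s=\lceil nt/\Lambda_n\rceil$, so that $s\asymp N$. Take fresh sign vectors $w_1,\dots,w_s$ on $B$. The vectors $\Phi_Bw_1,\dots,\Phi_Bw_s$ form a tensor with $d-1$ unknown factors $X_B$ and one additional known factor $w$.

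Since $s\Lambda_n\ge nt$, claim $(\mathrm S_{d-1})$ says that their rounded values, together with $w$ and $Y$, determine $X_B$ up to $o(NQ)$ bits. Therefore $H(X_B\mid\mathcal G')\le su_j+o(NQ)$. The pinned probes carry only $O(Q)$ bits, and
$$H(X_B\mid\mathcal G)=R(n,p)-H(X\mid X_B,\mathcal G)\ge R(n,p)-R(n,p-t)-O(N^k).$$
It follows that $u_j\ge s^{-1}\big(R(n,p)-R(n,p-t)\big)-o(Q)$.

Put $\lambda=(d-1)/(ds)$. Equations (4) and (5) now give
$$R(n+1,p)\le(1-\lambda)R(n,p)+\lambda R(n,p-t)+(p-p_n)_++C\eta Q.\tag{6}$$
The mean displacement in (6) matches the slope of the curve $p_n$:
$$\lambda t=(1+o(1))\frac{(d-1)p_n}n=p_{n+1}-p_n+o(Q/N).\tag{7}$$

*v. Integration.* Let $\omega(u)=\frac12(u+\sqrt{u^2+\eta Q^2})$. This function is 1-Lipschitz and satisfies
$$u_+\le\omega(u)\le u_++\sqrt\eta\,Q,\qquad0\le\omega''\le(\sqrt\eta\,Q)^{-1}.$$
We show by induction on $n$ that, for a large $C'=C'(A,k)$,
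$$R(n,p)\le n\,\omega(p-p_n)+C'\sqrt\eta\,nQ+2A\eta NQ .$$
For $n\le\eta N+1$ or $p<\eta Q$, this follows from $R\le np$. Otherwise, Taylor's formula, (7), $n\lambda t\le CQ$ and $t\le\eta Q$ give
$$n\big[(1-\lambda)\omega(p-p_n)+\lambda\omega(p-t-p_n)\big]\le n\,\omega(p-p_{n+1})+C\sqrt\eta\,Q .$$
Also $(p-p_n)_+\le\omega(p-p_{n+1})+o(Q)$. So (6) closes the induction. Since $np_n\ge r\binom ndL$ and $\eta$ is arbitrary, $(\mathrm S_d)$ follows. This proves Theorem 1(i). ∎

**Proof of Theorem 1(iii).** Along subsequences, either $P/Q\to\infty$ or $P\asymp Q$. Let $B$ be any set of $\lfloor\epsilon P\rfloor$ patterns. In the first case, $H([J^{(k)}])=o(NP)$. In the second, $(\mathrm S_k)$ applied to the remaining patterns gives
$$H([J^{(k)}]\mid\xi_B)\ge\binom NkL-o(NP).$$
In both cases $I(\xi_B;[J^{(k)}])=o(NP)$, and therefore $I(\xi_B;\mathcal D)=o(NP)$. The patterns are independent, so $\sum_\mu I(\xi^\mu;\mathcal D)=o(NP)$.

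For any estimator, the variational formula for relative entropy and Hoeffding's lemma give
$$\mathbb E\max_{\mu'}\frac{|\xi^\mu\cdot\hat\xi^{\mu'}|}N\le\sqrt{\frac{2\,(I(\xi^\mu;\mathcal D)+\log2P)}N}.$$
Averaging over $\mu$ finishes the proof. ∎

## Appendix C. Proof of Theorem 1(ii)

Apply the same random row permutation to $\xi$ and $\xi'$, so that their joint law is row-exchangeable. For each $k$-set, the integer $[J_S(\xi)]-[J_S(\xi')]$ then lies in $\{0,\pm1\}$ with probability $1-o(1)$. Its mean absolute value is $O(2^L)$, so its entropy is $o(L)$.

*i. A fresh row.* Let $n$ be the least positive integer with $\binom nkL\ge nP$. Then
$$n\to\infty,\qquad n\le(1-c)N,\qquad P\asymp n^{k-1}L,\qquad\binom n{k-1}L\ge kP>P\log3 .$$
We apply Appendices A and B with $n$ in place of $N$.

Let $X,X'$ be the first $n$ rows of $\xi,\xi'$, and put $\mathcal H=(X,X')$. Claim $(\mathrm S_k)$ and the entropy bound above give $H(X'\mid X)+H(X\mid X')=o(nP)$. Let $x,y$ be row $n+1$ of $\xi,\xi'$. Subadditivity over the remaining $N-n$ rows yields
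$$H(x\mid\mathcal H)\ge P-o(P),\qquad H(y\mid\mathcal H)\ge P-o(P).\tag{8}$$

Let $\Phi,\Phi'$ be the product matrices of $X,X'$ over all $(k-1)$-sets. Then
$$H([\Phi x]-[\Phi'y])=o(P).\tag{9}$$
By Lemma 2, both matrices have $\mathbb E\log\mathcal F=o(P)$ for the alphabets $\{\pm1\}$ and $\{0,\pm2\}$. In particular, $H(x\mid y,\mathcal H)=o(P)$.

*ii. Noise stability.* Marton's inequality [17] couples any law on $\{\pm1\}^P$ of entropy $P-D$ to the uniform law at expected Hamming distance at most $\sqrt{PD}$. Given $\mathcal H$, we may thus couple $x$ to a uniform vector $u$ at expected distance $o(P)$. Then $H(x-u)=o(P)$.

Obtain $\tilde u$ by flipping each coordinate of $u$ independently with probability $\frac14$. Generate $(\tilde x,\tilde y)$ from $(\tilde u,\mathcal H)$, independently, by the kernel that generates $(x,y)$ from $(u,\mathcal H)$. Let $\bar d$ be the expected Hamming distance between $y$ and $\tilde y$.

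By (9), $u-\tilde u$ and $\mathcal H$ determine $[\Phi'(y-\tilde y)]$ up to $o(P)$ bits. By the fibre bound, they determine $y-\tilde y$ up to $o(P)$ bits. Also $H(u\mid y,\mathcal H)=o(P)$. Hence
$$\begin{aligned}H(u-\tilde u)+\tfrac34P=H(u,\tilde u\mid\mathcal H)&\le H(y,\tilde y\mid\mathcal H)+o(P)\\&\le H(y-\tilde y\mid\mathcal H)+P-\bar d+o(P)\\&\le H(u-\tilde u)+P-\bar d+o(P).\end{aligned}$$
So $\bar d\le P/4+o(P)$. For $f_\mu(u)=\mathbb E[y_\mu\mid u,\mathcal H]$, this reads, in Walsh coefficients,
$$\frac1P\sum_\mu\mathbb E\sum_B2^{-|B|}\hat f_\mu(B)^2\ge\frac12-o(1).$$
By (8) and Pinsker's inequality, the terms $B=\emptyset$ contribute $o(1)$. Since $|f_\mu|\le1$, the average weight on $|B|=1$ tends to one. In particular, $f_\mu$ is on average $o(1)$-close to its sign in $L^2$.

*iii. The permutation.* The Friedgut–Kalai–Naor theorem [18] states that a Boolean function with weight $1-\delta$ on level one has a level-one coefficient of square at least $1-C\delta$. So there are signs $s_\mu$ and indices $\pi(\mu)$, depending only on $\mathcal H$, such that $y_\mu=s_\mu x_{\pi(\mu)}$ with $o(P)$ expected exceptions.

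By (8), the range of $\pi$ has expected size $P-o(P)$, so we may modify $\pi$ into a permutation. By exchangeability, this signed permutation matches all of the last $N-n$ rows with $o(NP)$ expected errors.

The same holds for any set of $N-n$ rows. Cover all rows by $O(1)$ such sets, each containing a fixed set $I_0$ of size $\lfloor(N-n)/2\rfloor$. With probability tending to one, any two of the vectors $\pm\xi^\mu$ differ on at least a quarter of $I_0$. The corresponding signed permutations therefore agree on all but $o(P)$ patterns in expectation. Any one of them shows that $\mathbb E\,m(\xi,\xi')\to1$. ∎

## Appendix D. Proof of Proposition 1

Write $\partial_iF=\frac12(F|_{\sigma_i=1}-F|_{\sigma_i=-1})$ and $\partial_S=\prod_{i\in S}\partial_i$. Let $\sigma^i$ be $\sigma$ with spin $i$ flipped. The product rule is $\partial_i(FG)=F\,\partial_iG+G(\sigma^i)\,\partial_iF$.

The next lemma replaces any high-temperature assumption. Its proof uses a Bochner-type computation (cf. [19]).

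**Lemma 4.** *Let $\langle\cdot\rangle$ be the Gibbs average with weight $e^U$. Suppose the matrix $K_{il}=\partial_i\partial_lU$ has operator norm at most $C_0$ at every $\sigma$. Put $w_i=\cosh^{-2}(\partial_iU)$. For $\langle f\rangle=0$, define*
$$A_j=\Big\langle\sum_{|S|=j}w_S(\partial_Sf)^2\Big\rangle,\qquad B_j=A_0+\dots+A_j .$$
*Then $B_k\le CB_0^{1-k/q}B_q^{k/q}$ for $k<q$, with $C=C(C_0,q)$.*

**Proof.** Put $t_i=\tanh\partial_iU$ and $\eta_i=\sigma_i-t_i$. Then $\langle\eta_iF\rangle=\langle w_i\partial_iF\rangle$. We first show that, if $a_i$ does not depend on $\sigma_i$,
$$\Big\langle\Big(\sum_i\eta_ia_i\Big)^2\Big\rangle\le C\sum_i\langle w_ia_i^2\rangle+C\sum_{i\ne l}\langle w_iw_l(\partial_la_i)^2\rangle.\tag{10}$$
The diagonal terms are $\langle w_ia_i^2\rangle$. For $i\neq l$, integration by parts gives
$$\langle\eta_ia_i\eta_la_l\rangle=\langle w_l\,\partial_l(w_ia_i)\,\partial_ia_l\rangle-\langle w_ia_i\,a_l(\sigma^i)\,\partial_it_l\rangle .$$
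We have $|\partial_lw_i|\le C|K_{il}|w_i$, $\partial_it_l=w_l(K_{il}+O(K_{il}^2))$ and $a_l(\sigma^i)=a_l-2\sigma_i\partial_ia_l$. So the right side equals $-\langle w_ia_iK_{il}w_la_l\rangle$, up to an error of at most
$$C\big\langle w_iw_l\big[(\partial_la_i)^2+(\partial_ia_l)^2+K_{il}^2(a_i^2+a_l^2)\big]\big\rangle .$$
Summing, and using $\|K\|\le C_0$ and $\sum_lK_{il}^2\le C_0^2$, proves (10).

Fix $S$ with $|S|=j$, and put $g=\partial_Sf$ and $\rho=\sqrt{w_S}$. Flipping spin $l$ changes $\ln\rho$ by at most $2\sum_{i\in S}|K_{il}|$. At every configuration, the squares of these bounds have bounded sum over $l$. Define
$$b_0=\langle\rho^2g^2\rangle,\qquad b_1=\sum_i\langle\rho^2w_i(\partial_ig)^2\rangle,\qquad b_2=\sum_{i\ne l}\langle\rho^2w_iw_l(\partial_i\partial_lg)^2\rangle .$$
Take $a_i=\rho|_{\sigma_i=1}\,\partial_ig$. The product rule bounds the right side of (10) by $C(b_1+b_2)$. It also gives
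$$\Big\langle\rho g\sum_i\eta_ia_i\Big\rangle=\sum_i\langle w_ia_i\,\partial_i(\rho g)\rangle\ge cb_1-C\sqrt{b_0b_1}.$$
Cauchy–Schwarz now yields $b_1\le C\sqrt{b_0(b_1+b_2)}$. Summing over $S$, we get $A_{j+1}^2\le CA_j(A_{j+1}+A_{j+2})$, and hence $B_{j+1}^2\le CB_jB_{j+2}$. Thus $C^{j^2/2}B_j$ is log-convex for $j\le q$, which proves the lemma. ∎

*i. Typical weights.* Put $\gamma=\sqrt{\beta/N}$, $u_\mu=\gamma\,\xi^\mu\cdot\sigma$ and $\Phi_j=(\xi_S^\mu)_{|S|=j,\,\mu\le P}$. Standard covariance and matrix Chernoff bounds [20, 21] give, with probability tending to one,
$$\|\xi\xi^T-P\,\mathrm{Id}\|\le C\sqrt{NP},\qquad\|\Phi_j\|^2\le C(P+N^j\log N)\quad(j\le k).\tag{11}$$
With probability tending to one we also have, for all $\sigma$ and all unit vectors $v$,
$$\sum_\mu\min\{u_\mu^2,1\}(\xi^\mu\cdot v)^2\le C\beta P.\tag{12}$$
Indeed, each summand $Y$ satisfies $\mathbb Ee^{Y/8}\le1+\mathbb EYe^{Y/8}\le1+C\beta$, by sub-Gaussianity. Since $\beta P\gg N$, a union bound over $\sigma$ and a $\frac14$-net of the sphere proves (12).

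These bounds imply $\sum_\mu u_\mu^2\le C\beta P$ and $\sum_\mu\min\{u_\mu^2,1\}^2\le C\beta^2P$. We assume them for both $\xi$ and $\xi'$, each of which is uniform.

*ii. Derivatives of $U_\xi$.* Let $|S|=k$ be even. With $\theta_i$ independent and uniform on $[-1,1]$,
$$\partial_S\phi(u_\mu)=\gamma^k\xi_S^\mu\;\mathbb E_\theta\,\phi^{(k)}\Big(u_\mu+\gamma\sum_{i\in S}(\theta_i-\xi_i^\mu\sigma_i)\Big).$$
Expand the last factor in the signs $\xi_i^\mu\sigma_i$, $i\in S$, treating $u_\mu$ as a parameter. This gives
$$\partial_SU_\xi=\gamma^k(\kappa_kJ_S+\zeta_S),\qquad\zeta_S=\sum_{T\subset S}\sigma_T\sum_\mu g_{|T|}(u_\mu)\,\xi^\mu_{S\setminus T}.\tag{13}$$
Since $\phi^{(k)}$ is even, bounded and has bounded derivatives,
$$|g_0(u)|\le C(\min\{u^2,1\}+\gamma^2),\qquad|g_1(u)|\le C\gamma|u|,\qquad|g_j(u)|\le C\gamma^j .$$
Thus $N^j\sum_\mu g_j(u_\mu)^2\le C\beta^2P$ for every $j$. If $P\le N^k$, then (11) gives, uniformly in $\sigma$,
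$$\sum_{|S|=k}\zeta_S^2\le C\sum_jN^j\|\Phi_{k-j}\|^2\sum_\mu g_j(u_\mu)^2\le C\beta^2PN^k\log N.\tag{14}$$
For Gaussian hidden units and $k=2$, we have $\zeta_S=0$.

Now use (13) with $k=2$ to bound the matrix $K$ of $U_\xi$. The $J$ term has norm at most $C\gamma^2\sqrt{NP}=C\tau$. The terms with $|T|=0,1,2$ have norms at most
$$C\gamma^2\beta P,\qquad C\gamma^3\sqrt{NP}\sqrt{\beta P},\qquad C\gamma^4NP,$$
by (11) and (12). Each is $O(\tau^2)$, and deleting diagonals at most doubles a norm. So $\|K\|\le C_0$ at every $\sigma$.

Since $U_\xi$ is even, its multilinear extension has zero gradient at the origin. Its Hessian in the solid cube is an average of the matrices $K$. Therefore
$$\sum_i(\partial_iU_\xi)^2\le C_0^2N.\tag{15}$$

*iii. The posterior.* Let $\mathsf b(\xi,\xi')=\sum_\sigma\sqrt{\nu_\xi(\sigma)\nu_{\xi'}(\sigma)}$. By Bayes' formula, a given pair has probability at most $2^{-NP}\mathsf b^M$. Hence $\mathsf b^M\ge2^{-2NP}$ with probability at least $1-2^{-NP}$.

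Let $F(t)$ be the natural logarithm of the partition function of $U=(1-t)U_\xi+tU_{\xi'}$. For some $t\in[0,1]$,
$$-\ln\mathsf b=\tfrac12F(0)+\tfrac12F(1)-F(\tfrac12)=\tfrac18F''(t).$$
This $U$ satisfies the Hessian bound and (15). Apply Lemma 4 with $f$ equal to $U_{\xi'}-U_\xi$ minus its mean. We have $B_0=F''(t)\le CNP/M$.

For Gaussian units, $B_3=B_2$, so $A_2\le CNP/M$.

For Ising units, $A_j\le CN^j(P\gamma^j)^2\le CP^2$ for $1\le j\le q$. In the bound on $B_0$ we may replace $M$ by $\min\{M,N\alpha^{k/2+1}\}$, which changes the claimed estimate by at most a factor two. So we may treat $M$ as polynomial in $N$. Choosing $q$ large then gives $A_k\le N^{\delta/2}NP/M$.

*iv. Conclusion.* Choose $\sigma$ with $\sum_{|S|=k}w_S(\partial_Sf)^2\le A_k$. Let $\omega\to\infty$ arbitrarily slowly. By (15), $w_S\ge\omega^{-1/2}$ for all but a vanishing fraction of the sets $S$. Markov's inequality then gives $(\partial_Sf)^2\le\omega A_kN^{-k}$ outside a vanishing fraction. Together with (13) and (14), this shows that, outside a vanishing fraction,
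$$(J_S(\xi)-J_S(\xi'))^2\le C\omega\big(A_k\beta^{-k}+\beta^2P\log N\big).$$
The last term is absent for Gaussian units. Substituting $\beta=\tau/\sqrt\alpha$ proves both claims. ∎

## Appendix E. Proof of Proposition 2

*i. Truncation.* Put $x=\xi^1\cdot\sigma/\sqrt N$. The function $\phi(\sqrt\beta x)$ is symmetric in the signs $\xi_i^1\sigma_i$. Its Walsh projection on degrees at most $k$ is therefore an even polynomial $\phi^\flat(\sqrt\beta x)$ of degree at most $k$.

Let $r=\phi(\sqrt\beta x)-\phi^\flat(\sqrt\beta x)$. For each $\sigma$, it is orthogonal to all polynomials in $\xi^1$ of degree at most $k+1$. Taylor's formula gives
$$\|r\|_2\le C\beta^{k/2+1}.\tag{16}$$
It also shows that $\phi^\flat(\sqrt\beta x)$ differs from the Taylor polynomial of degree $k$ by $O(\beta^{k/2+1})$ in $L^2$. The moments of $x$ converge to Gaussian moments, so the coefficients of $\phi^\flat$ are bounded.

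If $k=2$, then $\phi^\flat$ is quadratic. If $P\ge N^3$, then $|\sqrt\beta x|\le\sqrt{\beta N}\le C$. In either case, $\phi$ and $\phi^\flat$ are even and have bounded derivatives of orders $2,\dots,k+2$ on the relevant range.

Let $U^\flat$ and $\nu^\flat$ be defined with $\phi^\flat$ in place of $\phi$. Then $U^\flat=\sum_{|S|\le k}c_{|S|}J_S\sigma_S$, with only even orders present. The analogue of (16) at order $k-2$ gives $\binom Nkc_k^2\le C\beta^k$.

*ii. Cavity estimate.* Bound the relative entropy, in natural units, by its symmetrization. Exchangeability of the patterns gives
$$\mathbb E\,\mathrm{KL}(\nu_\xi\|\nu^\flat)\le P\big(\mathbb E\langle r\rangle_{\nu_\xi}-\mathbb E\langle r\rangle_{\nu^\flat}\big).$$
Let $\varphi$ be $\phi$ or $\phi^\flat$, and let $\langle\cdot\rangle_-$ be the corresponding Gibbs average without the first pattern. Each expectation above equals $\mathbb E\langle\mathbb E_{\xi^1}[r\,\Psi(\sqrt\beta)]\rangle_-$, where
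$$\Psi(s)=e^{\varphi(sx)}\big/\langle e^{\varphi(sx)}\rangle_- .$$
The coefficient of $s^j$ in the Taylor expansion of $\Psi$ is a polynomial in $\xi^1$ of degree at most $j$. The terms with $j\le k+1$ therefore contribute nothing.

For $0\le s\le\sqrt\beta$, the derivative $\Psi^{(k+2)}(s)$ is bounded by a constant times a product of boundedly many factors $(1+|x|)^Ce^{C\beta x^2}$, each evaluated at $\sigma$ or averaged under $\langle\cdot\rangle_-$. Here we use $|\varphi(u)-\varphi(0)|\le Cu^2$, and Jensen's inequality for the denominators. Since $x$ is sub-Gaussian and $\beta\to0$, Hölder's inequality bounds this product in $L^2(\xi^1)$.

The Taylor remainder is thus $O(\beta^{k/2+1})$ in $L^2$. With (16), we obtain
$$\mathbb E\,\mathrm{KL}(\nu_\xi\|\nu^\flat)\le CP\beta^{k+2}.$$
For Gaussian hidden units $r=0$, and this divergence vanishes.

*iii. Finite precision.* For $|S|=k$, let $\tilde J_S=J_S+\Delta g_S$, with independent standard Gaussians $g_S$. Let $\mathcal G$ consist of $\tilde J$ and all couplings of order at most $k-2$. Given $[J_S]$, the number $J_S$ lies in an interval of length $\Delta$. Hence
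$$I(\xi;\mathcal G\mid[J^{(k)}])\le\binom Nk+CN^{k-2}\log P\le CN^k .$$

Define $\tilde\nu$ by replacing $J^{(k)}$ with $\tilde J$ in $U^\flat$. This law is a function of $\mathcal G$. The added noise is centred and independent of $\xi$, so Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\nu_\xi\|\tilde\nu)\le\mathbb E\,\mathrm{KL}(\nu_\xi\|\nu^\flat)+\tfrac12\binom Nkc_k^2\Delta^2 .$$
The last term is at most $CP\beta^k4^{-L}$. Finally, using $\tilde\nu^{\otimes M}$ as a reference law,
$$I(\xi;\mathcal D\mid\mathcal G,[J^{(k)}])\le\frac M{\ln2}\,\mathbb E\,\mathrm{KL}(\nu_\xi\|\tilde\nu).$$
The chain rule completes the proof. ∎

## References

1. E. Agliari, A. Barra, B. Tirozzi, *Free energies of Boltzmann Machines: self-averaging, annealed and replica symmetric approximations in the thermodynamic limit*, arXiv:1810.11075.
2. A. Barra, A. Bernacchia, E. Santucci, P. Contucci, *On the equivalence of Hopfield networks and Boltzmann machines*, Neural Networks 34 (2012).
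3. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.
4. F. Camilli, P. Contucci, E. Mingione, *The solution of the Hopfield model with Gaussian patterns*, arXiv:2610.32618.
5. A. Barra, F. Durante, *Existence of the thermodynamic limit for the Hopfield model*, arXiv:2610.41938.
6. R. Thériault, F. Tosello, D. Tantari, *Modeling structured data learning with restricted Boltzmann machines in the teacher-student setting*, arXiv:2410.16150.
7. Y. Xu, F. Krzakala, L. Zdeborová, *Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions*, arXiv:2505.18046.
8. G. Bresler, F. Koehler, A. Moitra, *Learning restricted Boltzmann machines via influence maximization*, STOC (2019).
9. G. Montúfar, J. Morton, *Dimension of marginals of Kronecker product models*, SIAM J. Appl. Algebra Geom. 1 (2017).
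10. R. Kueng, J. A. Tropp, *Binary component decomposition. Part I: the positive-semidefinite case*, arXiv:1907.13603.
11. J. Barbier, F. Camilli, J. Ko, K. Okajima, *On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance*, arXiv:2411.01974.
12. L. Chiantini, G. Ottaviani, N. Vannieuwenhoven, *On generic identifiability of symmetric tensors of subgeneric rank*, Trans. Amer. Math. Soc. 369 (2017).
13. B. Green, T. Tao, *The quantitative behaviour of polynomial orbits on nilmanifolds*, Ann. of Math. 175 (2012).
14. T. Tao, *Sumset and inverse sumset theory for Shannon entropy*, Combin. Probab. Comput. 19 (2010).
15. W. T. Gowers, B. Green, F. Manners, T. Tao, *On a conjecture of Marton*, Ann. of Math. 201 (2025).
16. A. Montanari, *Estimating random variables from random sparse observations*, Eur. Trans. Telecommun. 19 (2008).
17. K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inform. Theory 32 (1986).
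18. E. Friedgut, G. Kalai, A. Naor, *Boolean functions whose Fourier transform is concentrated on the first two levels*, Adv. Appl. Math. 29 (2002).
19. A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta, *Spectral gap estimates for interacting particle systems via a Bochner-type identity*, J. Funct. Anal. 232 (2006).
20. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018), Theorem 4.6.1.
21. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), Theorem 1.1.
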